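\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cK{\mathcal{K}}
\def\cU{\mathcal{U}}
\def\osc{\mathrm{osc}}

\title{Higher-Order Kolmogorov-Smirnov Statistics\\ Nearly Match the Likelihood Ratio Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order Kolmogorov-Smirnov (KS) statistics were proposed to make two-sample testing sensitive to tails. We determine how much power the order buys when they are computed on Laplace scores of the ranks. Combining them across orders, together with local KS statistics, gives a single distribution-free test that is close to the likelihood ratio oracle on every parametric family of densities given by elementary formulas. Its overhead in sample size is $O(\log(2+w^{-1}\log n))$, where $w$ is the width of the difference between the distributions on the scale of log tail probabilities. We prove a matching lower bound across widths. The overhead is at most of order $\log n$, is of order $\log\log n$ at unit width, and is bounded for the widest tail differences. In contrast, every weighted KS test, including higher criticism, has overhead at least $w/(\log\log n)^4$. For moderately sparse generalized Gaussian mixtures, our test attains the detection threshold of rank tests with the exact constant.
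\end{abstract}

\section{INTRODUCTION}

Suppose we observe independent samples $x_1,\ldots,x_n\sim P$ and $x'_1,\ldots,x'_n\sim Q$ from continuous distributions on $\R$, and wish to test $P=Q$. The Kolmogorov-Smirnov (KS) test compares the two sample means of $1\{x>t\}$, and maximizes over $t$. It has little power when $P$ and $Q$ differ in the tails. Building on Wang et al.\ (2014), Sadhanala et al.\ (2019) replaced the steps by the truncated powers $(x-t)_+^k$ and $(t-x)_+^k$. They showed that the resulting $k$th-order KS statistic is an integral probability metric, and found its asymptotic null. Their simulations compared it with the KS test and with an oracle likelihood ratio test, and found that the best order changes with the alternative. They left a formal study of power open.

We ask how close to that oracle one can come by using all orders at once. Throughout, $n\geq16$, and
$$
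N=2n,\qquad L=\log n,\qquad \ell=\log\log n .
$$
Let $H=(P+Q)/2$, with CDF $F$, and define
$$
r=\frac{d(Q-P)}{d(Q+P)},\qquad \Delta=\int r^2\,dH .
$$
The quantity $\Delta$ is within a factor of 2 of the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$. The oracle, which knows $P$ and $Q$, therefore succeeds once $N\Delta$ is a large constant. No test succeeds when $N\Delta$ is small, because the $\chi^2$ divergence from the null $(H,H)$ is $(1+\Delta)^N-1$. We call the value of $N\Delta$ that a test requires its {\it overhead}.

\paragraph{A Near-Oracle Rank Test.} The overhead turns out to be governed by one number. For $P\neq Q$, define the {\it profile} and its {\it width} by
\begin{equation}
\label{eq:profile}
s(x)=r(x)\sqrt{\min\{F(x),1-F(x)\}},\qquad w=\frac{\Delta}{\|s\|_\infty^2}.
\end{equation}
On either side of the median, let us measure position by the log tail probability. In this coordinate $\Delta$ is the integral of $s^2$, the sample extends to a distance of about $L$ from the median, and $w$ is the effective length of the region where $P$ and $Q$ differ. We say that $(P,Q)$ {\it has $M$ pieces} if $\R$ can be split into at most $M$ intervals on each of which $s$ is monotone. Here and in $\|s\|_\infty$, we ignore $H$-null sets.

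Our main result is that one rank test, which knows neither $M$ nor $w$, has high power whenever
\begin{equation}
\label{eq:main}
N\Delta\;\geq\; C M\log\Big(2+\frac{M\log n}{w}\Big).
\end{equation}
No moments, sparsity, or stochastic ordering are assumed. The number $M$ is bounded over any family of densities given by elementary formulas. The link to higher-order KS statistics is an exact identity: on Laplace scores, the $k$th-order statistic is a moving average of the standardized KS process, over a window of length about $\sqrt k$. So the order is a bandwidth, and a difference of width $w\geq1$ calls for $k\approx w^2$.

\paragraph{Motivating Example.} The table lists three comparisons, with $\log(1/\epsilon)\asymp L$ and constants omitted. The last column is a lower bound that holds for every weighted KS test, even one tuned to the given pair.
\begin{center}
\begin{tabular}{llccc}
$P$ & $Q$ & width $w$ & our overhead & weighted KS\\ \hline
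$N(0,1)$ & $N(\mu,\sigma^2)$ & $\gtrsim1$ & $\ell$ & $1$\\
$N(0,1)$ & $(1-\epsilon)P+\epsilon N(0,2)$ & $\sqrt L$ & $\ell$ & $\sqrt L/\ell^4$\\
$\mathrm{Exp}(\text{mean }1)$ & $(1-\epsilon)P+\epsilon\,\mathrm{Exp}(\text{mean }2)$ & $L$ & $1$ & $L/\ell^4$
\end{tabular}
\end{center}
In the last row, a test that knows nothing about $P$ and $Q$ is within a constant factor of the oracle, while every reweighting of the KS test loses almost a factor $\log n$.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We express every order in terms of order zero. The largest possible gain in efficiency from order $k$ is $4^k/\binom{2k}{k}$ (Lemma \ref{lem:rep} and Remark \ref{rem:gain}).
\item We prove \eqref{eq:main}, and show that no test improves its dependence on $n$ and $w$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item We show that all weighted KS tests are asymptotically powerless against every pair with $N\Delta\leq w/\ell^4$ (Theorem \ref{thm:boundary}).
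\item For moderately sparse generalized Gaussian mixtures, we show that the detection threshold of rank tests is $N\Delta=(1+o(1))\log\log n$, and that our test attains it (Theorem \ref{thm:sharp}).
\end{itemize}

\paragraph{Other Related Work.} The classical route to tail sensitivity is to reweight the KS process (Anderson and Darling, 1952; Berk and Jones, 1979). Two-sample versions are studied by Canner (1975), Finner and Gontscharuk (2018), and Ledwina (2026). Under the name higher criticism, the standardized statistic attains the optimal {\it exponent} of $n$ in many sparse mixture models (Donoho and Jin, 2004; Cai and Wu, 2014), including with two samples (Huang, 2020). At a finer scale it falls short. Ditzhaus and Janssen (2018) show that it has no power on the detection boundary, and Porter and Stewart (2020) show that statistics tailored to the one-sample normal mixture outperform it. An iterated logarithm as the price of adaptation in that model goes back to Ingster (2001). These improvements rely on a known parametric model, which ours does not.

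A single threshold of the likelihood ratio preserves Hellinger distance up to a logarithm (Bhatt et al., 2021; Pensia et al., 2024). Compton and Valiant (2025) use this to approach the Hellinger benchmark in location estimation, up to polylogarithmic factors. Scans over intervals are the standard tool for narrow differences (Rohde, 2011; Arias-Castro and Ying, 2019). Multivariate relatives of the higher-order KS test appear in Paik et al.\ (2023) and Green et al.\ (2024).

We borrow several ideas. The logarithmic time scale is that of Jaeschke (1979), and the parametrization by $H$ and $r$ follows Behnen and Neuhaus (1983). Scale-dependent thresholds are due to D\"umbgen and Spokoiny (2001). Our sum over orders imitates a Littlewood-Paley square function (Stein, 1970), and Lemma \ref{lem:linear} is a linearization in the tradition of Chernoff and Savage (1958).

\paragraph{Outline.} Section \ref{sec:comp} defines the test, and Section \ref{sec:null} treats its null distribution. Section \ref{sec:power} contains the power results, and Section \ref{sec:disc} is a discussion. All proofs are in the appendix.

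\section{REPRESENTATION AND COMPUTATION}
\label{sec:comp}

\subsection{The Order as a Bandwidth}

Sort the pooled sample from largest to smallest. Let $\xi_i=1$ if the $i$th point came from $Q$, and $\xi_i=-1$ otherwise. Let $S(j)=\xi_1+\cdots+\xi_j$, interpolated linearly on $[0,N]$. We give rank $y\in(0,n]$ the score $\log(n/y)$, which is the corresponding quantile of the Laplace distribution. For integers $k\geq0$ and $t\in\R$, define
\begin{equation}
\label{eq:Z}
Z_k(t)=\frac{1}{\sqrt{ne^{-t}(2k)!}}\int_0^n\big(\log(n/y)-t\big)_+^k\,dS(y),
\end{equation}
where $z_+^0=1\{z>0\}$. This is a standardized difference of truncated $k$th moments of the scores in the upper half of the sample. In particular, $Z_0(\log(n/j))=S(j)/\sqrt j$ for $j\leq n$. The lower half is handled by reversing the order of the sample.

At the population level we use the matching coordinates
$$
y=N(1-F(x))\in(0,N),\qquad u=\log(n/y).
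$$
We regard $r$ as a function of $y$. Then $P$ and $Q$ have densities $(1-r)/N$ and $(1+r)/N$, and $\int r^2dy=N\Delta$. Let $s_+(u)=r\sqrt{y/N}$ for $u\geq0$, and $s_+(u)=0$ for $u<0$. This is the upper half of the profile. Defining $s_-$ in the same way for the lower half, we have $\|s_+\|^2+\|s_-\|^2=\Delta$, with norms and inner products in $L_2(\R)$. Finally, let
$$
\psi_k(z)=\frac{z_+^ke^{-z/2}}{\sqrt{(2k)!}} .
$$
This function has unit norm, its peak is at $2k$, and its spread is of order $\sqrt{k+1}$.

\begin{lemma}
\label{lem:rep}
Fix $k\geq1$. Let $a_k^2=k/(4k-2)$ and $G_k=4^k/\binom{2k}{k}$. Then
\begin{equation}
\label{eq:rep}
Z_k(t)=a_k\int\psi_{k-1}(u-t)Z_0(u)\,du=\sqrt{G_k}\;\E_\chi Z_0(t+\chi^2_{2k}),
\end{equation}
where $\E_\chi$ averages only over the chi-squared variable. For every $k\geq0$, replacing $dS(y)$ by $r(y)\,dy$ turns $Z_k(t)$ into $\sqrt N\langle s_+,\psi_k(\cdot-t)\rangle$, and these population values also satisfy \eqref{eq:rep}.
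\end{lemma}

\begin{remark}
\label{rem:gain}
By \eqref{eq:rep}, the largest squared population value at order $k$ is at most $G_k$ times that at order zero. The ratio tends to $G_k$ when $s_+$ is a constant on an interval of growing length, and zero elsewhere. We have $G_1=2$, $G_2=8/3$, and $G_k\sim\sqrt{\pi k}$. A fixed order therefore gains only a constant factor, and we will let $k$ grow as far as $L^2$.
\end{remark}

\subsection{The Test}

Write $Z_{k,u}=Z_k(u-2k)$ and $\psi_{k,u}=\psi_k(\cdot-u+2k)$, so that the window is centered at $u$. Call a number {\it dyadic} if it belongs to $\{1,2,4,\ldots\}$. We use three statistics.

The first sums over orders, and detects wide differences. For dyadic $h_0\leq L$ and $u\in h_0\Z\cap[0,L]$, let
$$
A(h_0,u)=\sum_{\substack{h\text{ dyadic}\\ h_0\leq h\leq L}}\;\sum_{\substack{i\in\Z\\ u+ih\in[0,L]}}\frac{Z_{h^2,u+ih}^2}{1+i^2},
\qquad
T_1=\max_{h_0,u}\frac{A(h_0,u)}{\log(eL/h_0)} .
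$$
The second sums local KS statistics, and detects narrow differences. Write $\osc(I)=\max_IS-\min_IS$. For dyadic $d$ and $j\in d\Z\cap[8d,6n/5]$, let
$$
B(d,j)=\sum_{\substack{b\text{ dyadic}\\ d\leq b\leq j/8}}\frac{\osc([j+b,j+2b])^2+\osc([j-2b,j-b])^2}{b},
\qquad
T_2=\max_{d,j}\frac{B(d,j)}{\log(Lj/d)} .
$$
The third selects one order and one knot, and is needed only for the exact constant in Theorem \ref{thm:sharp}. With $\cK=\{\lceil e^{i/\ell}\rceil: i=0,\ldots,\lfloor2\ell^2\rfloor\}$ and $\cU_k=(\sqrt k/\ell)\Z\cap[0,L]$, let
$$
T_3=\max_{k\in\cK}\max_{u\in\cU_k}\Big\{|Z_{k,u}|-\sqrt{2\log|\cU_k|}\Big\}.
$$
In each statistic we also maximize over the two orderings of the sample. The {\it all-orders KS test} at level $\alpha$ rejects if some $T_i$ exceeds its null $(1-\alpha/3)$-quantile.

The statistics $T_1$ and $T_3$ involve polylogarithmically many linear forms in the labels, with coefficients that depend only on $n$. The statistic $T_2$ involves $O(n\log n)$ range maximum and minimum queries. Given the coefficients, all three can thus be computed in nearly linear time.

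\section{NULL DISTRIBUTION}
\label{sec:null}

When $P=Q$, the labels are a uniformly random arrangement of $n$ plus and $n$ minus signs. The critical values do not depend on $P$, and the test has level at most $\alpha$ in finite samples. For the power analysis we need only the following bounds.

\begin{proposition}
\label{prop:null}
The critical values of $T_1$ and $T_2$ are at most $C_\alpha$, and that of $T_3$ is at most $C_\alpha\sqrt{\log(2\ell)}$, where $C_\alpha$ depends only on $\alpha$.
\end{proposition}

\section{POWER}
\label{sec:power}

\subsection{The Optimal Overhead}

\begin{theorem}
\label{thm:upper}
Fix $\alpha,\beta\in(0,1)$. There is a constant $C_0$, depending only on $\alpha$ and $\beta$, with the following property. If $(P,Q)$ has $M$ pieces and width $w$, and
$$
N\Delta\geq C_0M\log(2+ML/w),
$$
then the all-orders KS test at level $\alpha$ has power at least $1-\beta$.
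\end{theorem}

The dependence on $n$ and $w$ cannot be improved, even by a test that is told the width and is not restricted to ranks.

\begin{theorem}
\label{thm:lower}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. There is $c_0>0$ such that the following holds for all large $n$ and all $w_0\in[1/n,L/8]$. Any test that has level $\alpha$ whenever $P=Q$ has power less than $1-\beta$ at some pair with four pieces, $w\geq w_0$, and $N\Delta\geq c_0\log(2+L/w_0)$.
\end{theorem}

Call a family of densities {\it elementary} if it is given by one finite formula in $x$ and finitely many real parameters, using arithmetic, $\exp$, $\log$, and cases defined by inequalities. Normalizing constants may be counted as parameters. Examples are the normal, generalized Gaussian, Student, gamma, beta, Pareto, Weibull, logistic, and lognormal families, together with their truncations and their mixtures with a bounded number of components.

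\begin{corollary}
\label{cor:param}
For every elementary family there is an $M$ such that all pairs from the family have $M$ pieces. Hence there is a constant $C$, depending on the family and on $\alpha,\beta$, such that the all-orders KS test has power at least $1-\beta$ at every pair from the family that satisfies either
\begin{enumerate}
\item[(a)] $N\Delta\geq C\log n$, or
\item[(b)] $N\Delta\geq C\log\log n$ and $w\geq1/\log n$.
\end{enumerate}
The condition on $w$ holds, in particular, whenever $dQ/dP$ is monotone.
\end{corollary}

\begin{remark}
The parameters need not lie in a compact set, and may vary arbitrarily with $n$. With unequal sample sizes, one can discard points from the larger sample. This costs only a constant factor in the comparison with the oracle, since any valid two-sample test needs the smaller sample size to be at least of order $1/\Delta$.
\end{remark}

\subsection{Reweighting Is Not Enough}

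A {\it boundary test} rejects if and only if $S(j)>b_j^+$ or $-S(j)>b_j^-$ for some $1\leq j<N$, where the $b_j^\pm\in(-\infty,\infty]$ are deterministic. This class contains the KS test and all of its reweightings by functions of the pooled empirical CDF. It also contains the two-sample higher criticism and Berk-Jones tests.

\begin{theorem}
\label{thm:boundary}
As $n\to\infty$, the difference between power and size tends to zero, uniformly over all boundary tests and all continuous pairs with $N\Delta\leq w/\ell^4$.
\end{theorem}

Width thus raises the overhead of every boundary test, while it lowers the bound in Theorem \ref{thm:upper}.

\subsection{The Exact Threshold for Sparse Mixtures}

Fix $\gamma>1$ and $0<\nu_0<\nu_1<1$, and put $z_*=(1-2^{-1/(\gamma-1)})^{-1}$. Consider the pairs with densities
\begin{equation}
\label{eq:mix}
p(x)\propto e^{-|x|^\gamma/\gamma},\qquad q(x)=(1-\epsilon)p(x)+\epsilon p(x-\mu),\qquad \mu=\frac{(\gamma\nu L)^{1/\gamma}}{z_*},
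\end{equation}
where $\epsilon\in(0,1]$ and $\nu\in[\nu_0,\nu_1]$. The range $0<\nu<1$ is the moderately sparse regime of Donoho and Jin (2004).

\begin{theorem}
\label{thm:sharp}
Fix $\lambda>0$, and consider the pairs \eqref{eq:mix} with $N\Delta\geq\lambda\log\log n$.
\begin{enumerate}
\item[(a)] If $\lambda>1$, the power of the all-orders KS test tends to one, uniformly over these pairs.
\item[(b)] If $\lambda<1$, every rank test of level $\alpha$ has power at most $\alpha+o(1)$ at one of these pairs.
\end{enumerate}
\end{theorem}

\begin{remark}
The test in (a) does not know $\gamma$. For $\gamma=2$, the threshold is $n\epsilon^2e^{\mu^2}=2\log\log n$. Near the threshold, $w\asymp\sqrt L$ by Lemma \ref{lem:mix}, so all boundary tests are powerless there. The higher-order KS statistic of any fixed order $k$ on the raw data fails as well. Indeed, $\sqrt n\,\epsilon$ is polynomially small, so the contamination changes $\sqrt n$ times that statistic by $O_P(\sqrt n\,\epsilon(1+\mu^k))=o_P(1)$.
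\end{remark}

\section{DISCUSSION}
\label{sec:disc}

On Laplace scores, the order of a KS statistic sets the range of tail probabilities over which evidence is pooled. A weighted KS test looks at one tail probability at a time, and so pays for the width of the difference. Pooling removes this cost. What remains is the logarithm of the number of places, about $L/w$, where the difference could lie.

The results have limits. They concern a rank version of the higher-order KS statistic, and leave open how the null of the raw-data version depends on $P$. We have not shown that the dependence on $M$ is optimal. The constants in Theorem \ref{thm:upper} are not optimized, and we have not studied the sample sizes at which the gains become visible. Finally, in a fixed smooth direction the ordinary KS test has bounded overhead, whereas our bound is $\log\log n$. Adding the KS statistic as a fourth component would give both guarantees.

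\appendix
\section{Appendix}

We write $\theta^2=N\Delta$. The letters $c,C$ denote positive constants that may change from line to line, and are absolute unless stated otherwise.

\subsection{Proof of Lemma \ref{lem:rep}}

Insert $(z-t)_+^k=\int k(u-t)_+^{k-1}1\{z>u\}\,du$ into \eqref{eq:Z}, with $z=\log(n/y)$. Since $\int_0^n1\{\log(n/y)>u\}\,dS(y)=\sqrt{ne^{-u}}\,Z_0(u)$, Fubini's theorem gives
$$
Z_k(t)=\frac{k}{\sqrt{(2k)!}}\int(u-t)_+^{k-1}e^{-(u-t)/2}Z_0(u)\,du .
$$
This is the first equality in \eqref{eq:rep}. The second follows because $\chi^2_{2k}$ has density $z_+^{k-1}e^{-z/2}/(2^k(k-1)!)$. The same computation applies to any finite signed measure in place of $dS$ for which the integrals converge absolutely. Finally, the substitution $y=ne^{-u}$ turns $r\,dy$ into $\sqrt{Nn}\,e^{-u/2}s_+(u)\,du$, which gives the population value.

\subsection{Statement and Proof of Lemma \ref{lem:kernel}}

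\begin{lemma}
\label{lem:kernel}
Let $k\geq1$ and $h=\sqrt k$.
\begin{enumerate}
\item[(a)] For all $z$, both $\psi_k(2k+z)$ and $\psi_{k-1}(2k+z)$ are at most $Ch^{-1/2}e^{-c|z|/h}$. For $|z|\leq h$, we have $\psi_k(2k+z)\geq ch^{-1/2}$.
\item[(b)] For any centers $u_h$ and any $f\in L_2$, we have $\sum_{h\text{ dyadic}}\langle f,\psi_{h^2,u_h}\rangle^2\leq C\|f\|^2$. The same holds with $\psi_{h^2-1}(\cdot-u_h+2h^2)$ in place of $\psi_{h^2,u_h}$.
\item[(c)] As $k\to\infty$, $(2k)^{1/4}\psi_k(2k+\sqrt{2k}\,z)\to\sqrt{\phi(z)}$ in $L_2$, where $\phi$ is the standard normal density.
\end{enumerate}
\end{lemma}

\begin{proof}
Stirling's formula gives $\psi_k(2k)^2\sim(4\pi k)^{-1/2}$. For $v=z/(2k)>-1$,
$$
\psi_k(2k+z)=\psi_k(2k)\exp\{-k(v-\log(1+v))\}.
$$
Now $v-\log(1+v)$ is at least $c\min\{v^2,|v|\}$, and is at most $v^2$ when $|v|\leq1/2$. This proves (a) for $\psi_k$. The bound for $\psi_{k-1}$ follows by a shift of 2, and is immediate when $k=1$.

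By (a), two kernels at scales $h\leq h'$ have inner product at most $C\sqrt{h/h'}$: multiply the $L_1$ norm of the first by the sup norm of the second. The Gram matrix thus has bounded row sums, which proves (b). The display also gives pointwise convergence in (c). All the functions there have unit norm, so they converge in $L_2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:null}}

By a union bound it suffices to treat one ordering. The statistics use only the first $m=\lfloor3n/2\rfloor$ labels. Any pattern of these labels has null probability at most
$$
\frac{\max_i\binom{N-m}{i}}{\binom Nn}\leq\frac{2^{N-m}/\sqrt{N-m}}{2^N/(2\sqrt n)}\leq3\cdot2^{-m}.
$$
At the cost of a factor 3, we may therefore take the $\xi_i$ to be independent random signs.

For $f\in L_2$, let $v_i(f)=\int_{i-1}^if(\log(n/y))y^{-1/2}dy$, for $i\leq n$. Then $\sum_iv_i(f)^2\leq\|f\|^2$ by the Cauchy-Schwarz inequality, and $Z_{k,u}=\sum_iv_i(\psi_{k,u})\xi_i$. Hence $\P(|Z_{k,u}|>x)\leq2e^{-x^2/2}$. A union bound gives $\P(T_3>x)\leq2|\cK|e^{-x^2/2}$ for $x>0$, which proves the claim for $T_3$.

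Next, $A(h_0,u)=\|V\xi\|^2$ for a matrix $V$. Its squared Frobenius norm is at most $C\log(eL/h_0)$. Its operator norm is at most $C$, by Lemma \ref{lem:kernel}(b) applied for each $i$ and summed with the weights $(1+i^2)^{-1}$. For a standard normal vector $\zeta$ and a small $c$,
$$
\E e^{c\|V\xi\|^2}=\E e^{\sqrt{2c}\,\zeta^TV\xi}\leq\E e^{c\|V^T\zeta\|^2}\leq e^{2c\|V\|_F^2}\leq(eL/h_0)^C .
$$
There are at most $2L/h_0$ values of $u$. So $\P(T_1>x)\leq\sum_{h_0}(eL/h_0)^{C+1-cx}$, which tends to zero as $x\to\infty$, uniformly in $n$.

For a block $I$ of length $b$, the maximal form of Hoeffding's inequality gives $\P(\osc(I)>x\sqrt b)\leq2e^{-x^2/8}$. Thus $\E\exp\{\osc(I)^2/(16b)\}\leq3$. The sum $B(d,id)$ involves at most $2\log_2i$ blocks, which use disjoint sets of labels. There are at most $2L$ values of $d$. Therefore $\P(T_2>x)\leq2L\sum_{i\geq8}i^C(Li)^{-x/16}$, which also tends to zero uniformly in $n$.

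\subsection{Statement and Proof of Lemma \ref{lem:linear}}

Let $Y_1,\ldots,Y_N\in(0,N)$ be the observations in the coordinate $y$. Let $K(y)$ count those in $(0,y]$, and let $D(y)$ be the sum of their labels. Then
$$
\E K(y)=y,\qquad \E D(y)=R(y):=\int_0^yr,\qquad S(K(y))=D(y).
$$
An increment of $K$ or $D$ over an interval of length $b$ has variance at most $b$.

\begin{lemma}
\label{lem:linear}
For any continuous $P,Q$, there is a random function $\rho$ with $\E\|\rho\|^2\leq C\log(2+\theta^2)$ such that, for all $k\geq1$ and $t\in\R$,
$$
Z_k(t)=\sqrt N\langle s_+,\psi_k(\cdot-t)\rangle+W_k(t)+a_k\langle\rho,\psi_{k-1}(\cdot-t)\rangle,\qquad\E W_k(t)^2\leq1 .
$$
\end{lemma}

\begin{proof}
We first show that, for $1\leq y\leq n$,
\begin{equation}
\label{eq:SD}
\E(S(y)-D(y))^2\leq\min\{y,\;C(1+\theta^2)y^{3/4}\}.
\end{equation}
Since $S$ is 1-Lipschitz, $|S(y)-D(y)|\leq|K(y)-y|$, which gives the first bound. For the second, let $b=y^{3/4}$, and consider the event $K(y-b)\leq y\leq K(y+b)$. It fails with probability at most $Cy^{-1/2}$, by Chebyshev's inequality. Since $\E(K(y)-y)^4\leq Cy^2$, its failure contributes at most $Cy^{3/4}$.

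On the event, $S(y)$ lies between the minimum and maximum of $D$ on $[y-b,y+b]$. The oscillation of $R$ on this interval is at most $\sqrt{2b}\,\theta$, by Cauchy-Schwarz. The oscillation of $D-R$ has second moment at most $Cb$, by symmetrization and Doob's inequality conditional on the $Y_i$. This proves \eqref{eq:SD}.

For $u\in\R$, put $y=ne^{-u}$ and $\bar y=\min\{y,n\}$, so that $Z_0(u)=S(\bar y)/\sqrt y$. Define $\rho$ by
$$
Z_0(u)=\frac{R(\bar y)}{\sqrt y}+1\{y\geq1\}\frac{D(\bar y)-R(\bar y)}{\sqrt y}+\rho(u).
$$
For $y<1$ we have $|\rho|\leq2\sqrt y$, and for $y>n$ we have $\rho(u)=\rho(0)e^{u/2}$. Hence
$$
\E\|\rho\|^2\leq C+\int_1^\infty\min\{1,C(1+\theta^2)y^{-1/4}\}\frac{dy}y\leq C\log(2+\theta^2).
$$
Now apply \eqref{eq:rep} to the three terms. The first gives the population value. The second gives a centered signed sum $W_k(t)$ of the independent variables $f(Y_i)$, for a deterministic $f$ with
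$$
0\leq f(y)\leq\frac{(\log(n/y)-t)_+^k}{\sqrt{ne^{-t}(2k)!}} .
$$
Its variance is at most $\int f^2dy\leq1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Write $\Lambda=\log(2+ML/w)$. We may assume $\theta^2\geq8$ and, by symmetry, $\|s_+\|^2\geq\Delta/2$. Since $|r|\leq1$, we have $\int_L^\infty s_\pm^2\leq1/N$. It follows that
$$
\int_0^Ls_+^2\geq3\Delta/8\qquad\text{and}\qquad w\leq4L .
$$
In particular, $\Lambda\geq c\log(2+M)$.

Choose a set $\cB\subset[0,L]$ of at most $4M$ points, containing $0$ and $L$, such that $s_+$ is monotone and does not change sign between consecutive points. Let $\delta(u)$ be the distance from $u$ to $\cB$. Let $\Gamma\geq4$ be an absolute constant, fixed below. Let $h_0$ be the largest dyadic number not exceeding $\max\{1,w/(16\Gamma|\cB|)\}$, and put
$$
\Omega=\{u\in[0,L]:\delta(u)\geq\Gamma h_0\}.
$$
If $h_0>1$, then $[0,L]\setminus\Omega$ has length at most $w/8$, so the integral of $s_+^2$ over it is at most $\Delta/8$. Thus one of the following two cases holds.

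\paragraph{Case 1: $\int_\Omega s_+^2\geq\Delta/8$.} We show that $T_1$ is large. For $a\in\cB$, let $u_a$ be $a$ rounded down to a multiple of $h_0$. Given $u\in\Omega$, let $a$ be a nearest point of $\cB$, and let $h$ be the dyadic number with $h\leq\delta(u)/\Gamma<2h$. Then $h_0\leq h\leq L$.

Within distance $\delta(u)$ of $u$, the function $s_+$ has one sign and $|s_+|$ is monotone. Choose $u'=u_a+ih$, with $i\in\Z$, at distance between $h$ and $2h$ from $u$, on the side where $|s_+|$ is larger. Then $u'\in[0,L]$, $|i|\leq2\Gamma+3$, and $|s_+|\geq|s_+(u)|$ on $[u'-h,u'+h]$. Lemma \ref{lem:kernel}(a) gives
\begin{equation}
\label{eq:pointwise}
h^{-1/2}|\langle s_+,\psi_{h^2,u'}\rangle|\;\geq\; c|s_+(u)|-\frac Ch\int_{|z|\geq\Gamma h}|s_+(u+z)|e^{-c|z|/h}dz\;\geq\; c|s_+(u)|-Ce^{-c\Gamma}s^*(u),
\end{equation}
where $s^*$ is the Hardy-Littlewood maximal function of $s_+$. The constants here do not depend on $\Gamma$.

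The maximal inequality states that $\|s^*\|\leq C\|s_+\|$ (Stein, 1970), and $\|s_+\|^2\leq\Delta$. We can therefore fix $\Gamma$ so large that the left side of \eqref{eq:pointwise} has squared integral over $\Omega$ at least $c\Delta$. Each triple $(a,h,i)$ is used by a set of $u$ of length at most $4h$. Hence, for some $a\in\cB$,
$$
N\sum_{h,i}\frac{\langle s_+,\psi_{h^2,u_a+ih}\rangle^2}{1+i^2}\geq\frac{c\theta^2}{M},
$$
with the sum over the same range as in $A(h_0,u_a)$. By Lemma \ref{lem:linear} and Lemma \ref{lem:kernel}(b),
$$
\E\sum_{h,i}\frac{\big(Z_{h^2,u_a+ih}-\sqrt N\langle s_+,\psi_{h^2,u_a+ih}\rangle\big)^2}{1+i^2}\leq C\log(eL/h_0)+C\log(2+\theta^2).
$$
Since $h_0\geq cw/M$, we have $\log(eL/h_0)\leq C\Lambda$. Also $\log(2+\theta^2)\leq C\Lambda+\log(2+\theta^2/M)$. By Markov's inequality, with probability at least $1-\beta$,
$$
A(h_0,u_a)\geq\frac{c\theta^2}M-\frac C\beta\Big(\Lambda+\log(2+\theta^2/M)\Big).
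$$
As $\theta^2/M\geq C_0\Lambda$, this exceeds $C_\alpha\log(eL/h_0)$ when $C_0$ is large. The test then rejects, by Proposition \ref{prop:null}.

\paragraph{Case 2: $h_0=1$ and $\int_{[0,L]\setminus\Omega}s_+^2\geq\Delta/4$.} We show that $T_2$ is large. Split $[0,L]\setminus\Omega$ into at most $CM$ intervals of length at most $1/300$, with no point of $\cB$ in their interiors. One of them carries at least $c\Delta/M$ of the integral of $s_+^2$. Let $I$ be this interval in the coordinate $y$, and let $y_*$ be the endpoint toward which $|s_+|$ increases. Then $|I|\leq y_*/200$.

For $0<z<|I|$, let $f(z)$ be the value of $|s_+|\sqrt{N/y_*}$ at the point of $I$ at distance $z$ from $y_*$. Put $f(z)=0$ for $z\geq|I|$. Then $f$ is nonincreasing, it is within a factor of 2 of $|r|$ on $I$, and
$$
\int f^2\geq\frac{c\theta^2}M,\qquad\|f\|_\infty^2\leq\min\Big\{2,\frac{\theta^2}{wy_*}\Big\}.
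$$
Let $b_0$ be the largest dyadic number with $4b_0\|f\|_\infty^2\leq\int f^2$. For large $C_0$ it exists, is at least 4, and satisfies
\begin{equation}
\label{eq:b0}
b_0\geq c\max\Big\{\frac{\theta^2}M,\frac{wy_*}M\Big\},\qquad\int_{2b_0}^\infty f^2\geq\frac{c\theta^2}M .
\end{equation}
For dyadic $b\in[b_0,|I|)$, let $I_b$ be the part of $I$ at distance between $b$ and $2b$ from $y_*$. Let $D_b$ be the sum of the labels of the observations in $I_b$. Since $r$ has one sign on $I$,
$$
\sum_b\frac{(\E D_b)^2}b\geq c\sum_bbf(2b)^2\geq c\int_{2b_0}^\infty f^2\geq\frac{c\theta^2}M .
$$
Each $D_b$ has variance at most $b$, and by \eqref{eq:b0} there are at most $C\Lambda$ values of $b$. So with probability at least $1-\beta/2$,
\begin{equation}
\label{eq:Db}
\sum_bD_b^2/b\geq c\theta^2/M-C\Lambda/\beta .
\end{equation}

It remains to pass from the intervals $I_b$ to ranks. By Chebyshev's inequality and a geometric sum, the following all hold with probability at least $1-C/b_0$, which exceeds $1-\beta/2$ for large $C_0$:
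\begin{itemize}
\item $0.9y_*\leq K(y_*)\leq1.1y_*$;
\item for each $b$, at least $b/2$ observations of $I$ lie within distance $b$ of $y_*$;
\item for each $b$, at most $4b$ observations of $I$ lie within distance $2b$ of $y_*$.
\end{itemize}
Let $d=b_0/4$, and let $j$ be a multiple of $d$ nearest to $K(y_*)$. Then $8d\leq j\leq6n/5$, and $4b\leq j/8$ for every $b$ under consideration. Each $D_b$ is an increment of $S$ over an interval on one side of $j$, at distance between $b/4$ and $8b$ from $j$. This interval is covered by five blocks of $B(d,j)$, of lengths $b/4,\ldots,4b$, and each block is used for at most five values of $b$. Therefore $B(d,j)\geq c\sum_bD_b^2/b$.

By \eqref{eq:b0}, $j/d\leq CM/w$, so $\log(Lj/d)\leq C\Lambda$. Together with \eqref{eq:Db}, this gives $T_2>C_\alpha$ when $C_0$ is large, and completes the proof.

\subsection{Proof of Theorem \ref{thm:lower}}

Raising $w_0$ to $n^{-1/2}$, if it is smaller, changes $\log(2+L/w_0)$ by a bounded factor. So assume $w_0\geq n^{-1/2}$. Let $H$ be uniform on $(0,1)$, and let $m=\lfloor L/(8w_0)\rfloor$. For $i=1,\ldots,m$, define $r_i$ by $s_-=0$ and
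$$
s_+=a\,1_{[(2i-1)w_0,\,2iw_0)}-ae^{-w_0/2}\,1_{[(2i-2)w_0,\,(2i-1)w_0)} .
$$
Then $\int s_+e^{-u/2}du=0$, which means $\int r_i\,dH=0$. Also $\Delta=a^2w_0(1+e^{-w_0})$, so $w_0\leq w\leq2w_0$, and the profile has four pieces.

Put $\kappa=1-\alpha-\beta$, and choose $a$ so that $\theta^2=\log(1+\kappa^2m)$. This is at least $c_0\log(2+L/w_0)$. The profiles vanish beyond $u=L/4$, so $r_i^2\leq\theta^2n^{-1/4}\leq1$ for large $n$. Thus $dP_i=(1-r_i)dH$ and $dQ_i=(1+r_i)dH$ are probability distributions.

Under the null $(H,H)$, the likelihood ratios of alternatives $i$ and $i'$ have inner product $(1+\int r_ir_{i'}\,dH)^N$. The $r_i$ have disjoint supports. The uniform mixture of the alternatives therefore has $\chi^2$ divergence $((1+\Delta)^N-1)/m\leq\kappa^2$ from the null. The average power is at most $\alpha+\kappa/2<1-\beta$.

\subsection{Proof of Corollary \ref{cor:param}}

An elementary family is definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use two standard facts (van den Dries, 1998). Derivatives of definable functions are definable. Also, given finitely many definable families of functions on $\R$, there is a number $M_0$ with the following property. For every parameter value, $\R$ splits into at most $M_0$ points and open intervals, such that on each interval each function is $C^2$ and is positive, negative, or identically zero.

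Apply this to $f=(p+q)/2$, $r$, $r'$, and $(rf/(2r'))'+f$, each set to zero where undefined. Split once more at the median. Points, and intervals where $f=0$, are $H$-null. On any other interval above the median, $s'$ has the sign of $2r'(1-F)-rf$. If $r'=0$, this sign is constant. Otherwise, it is the sign of $r'$ times that of $1-F-rf/(2r')$. The derivative of this last function has constant sign, so $s$ has at most two monotone pieces on the interval. Below the median, the same argument applies to $F+rf/(2r')$. This bounds $M$, without requiring $F$ to be definable.

Since $s^2\leq1/2$, we have $w\geq2\Delta\geq1/n$ whenever $N\Delta\geq1$. Both (a) and (b) now follow from Theorem \ref{thm:upper}. If $dQ/dP$ is monotone, then so is $r$, and $|r|\geq|r(x)|$ on one of the two half-lines at $x$. Hence $\Delta\geq s(x)^2$ for all $x$, that is, $w\geq1$.

\subsection{Details for the Motivating Example}

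For two normals, put $\delta=|\mu|+|\sigma-1|$. If $\delta$ is small, then $|r|\leq C\delta(1+x^2)$ and $\Delta\geq c\delta^2$, so $w\geq c$. Otherwise $w\geq2\Delta\geq c$.

For $Q=(1-\epsilon)P+\epsilon P'$, write $g=dP'/dP$ and $\eta=\epsilon/2$. Then
\begin{equation}
\label{eq:contam}
\frac{dH}{dP}=1+\eta(g-1)=\frac1{1-r},\qquad r^2\,dH=\frac{\eta^2(g-1)^2}{1+\eta(g-1)}\,dP .
\end{equation}
In the last two rows of the table, $g^2p$ is constant on the support, and $\min\{F,1-F\}$ is at most a constant times the density of $H$. Thus $s^2\leq C\eta^2$, and this order is attained at the median. By \eqref{eq:contam}, $\Delta/\eta^2$ is of the order of the length of $\{g\leq1/\eta\}$ within the support. This length is of order $\sqrt{\log(1/\epsilon)}$ and $\log(1/\epsilon)$, respectively. The overheads follow from Theorems \ref{thm:upper} and \ref{thm:boundary}.

\subsection{Proof of Theorem \ref{thm:boundary}}

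The assumption says that $N\|s\|_\infty^2\leq\ell^{-4}$, or $|r(y)|\leq\ell^{-2}\min\{y,N-y\}^{-1/2}$. So the integral of $|r|$ over $[0,y]$, and over $[N-y,N]$, is at most $C\ell^{-2}\sqrt y$.

\paragraph{Coupling with the null.} Couple each observation $Y_i$ maximally with a uniform point on $(0,N)$, independently over $i$. Let $S^0$ be the walk formed by the uniform points, with the same labels. Call a point {\it moved} if its two positions differ. Let $U(y)$ count the moved points that have at least one position in $[0,y]$. This is a sum of independent indicators, with mean at most $\int_0^y|r|\leq C\ell^{-2}\sqrt y$.

Let $j_0=\lceil\ell^3\rceil$. Then $\P(U(2j_0)>0)\leq C\ell^{-1/2}$. By Chebyshev's inequality, $\P(U(y)>\E U(y)+\sqrt y/\ell)\leq C/\sqrt y$. We sum this over dyadic $y\in[j_0,N]$ and $y=N$, and use that $U$ is monotone. With probability tending to one, we get $U(2j)\leq C\sqrt j/\ell$ for all $j_0\leq j\leq n$. By Chernoff's bound, we may also assume that each of these intervals $[0,2j]$ contains at least $3j/2$ uniform points, and hence at least $j$ unmoved points.

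Now perform the moves one at a time. A move changes $S(j)$ by at most 2, and has no effect unless it is counted by $U(2j)$. The same reasoning applies from the other end, as $S(N)=S^0(N)=0$. Write $\sigma_j^2=j(N-j)/N$ and $J=\{j:j_0<j<N-j_0\}$. With probability tending to one, $S(j)=S^0(j)$ for $j\notin J$, and $|S(j)-S^0(j)|\leq C\sigma_j/\ell$ for $j\in J$.

\paragraph{Gaussian approximation.} We use the weighted approximation for permutation processes of Einmahl and Mason (1992), with scores $\pm1$ and weight exponent $1/5$. It states that $S^0$ can be coupled with a Brownian bridge $\mathbb B$ on $[0,N]$ so that
$$
\max_{1\leq j<N}\frac{|S^0(j)-\mathbb B(j)|}{\min\{j,N-j\}^{3/10}}=O_P(1).
$$
Let $\zeta_j=\mathbb B(j)/\sigma_j$ and $\delta=\ell^{-0.55}$. With probability tending to one, both $S(j)/\sigma_j$ and $S^0(j)/\sigma_j$ are within $\delta$ of $\zeta_j$ for all $j\in J$. The $\zeta_j$ are values of a stationary Ornstein-Uhlenbeck process on an interval of length $O(L)$. So we may also assume that $\max_j|\zeta_j|\leq C_1\sqrt\ell$, for an absolute constant $C_1$.

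On these events, the test can decide differently on $S$ and $S^0$ only if
$$
X=\max\{\pm\zeta_j-b_j^\pm/\sigma_j\}\in[-\delta,\delta],
$$
where the maximum is over the $j\in J$ and signs with $b_j^\pm/\sigma_j\leq C_1\sqrt\ell+1$. If there are none, the decisions agree.

\paragraph{Anti-concentration.} We bound the density of $X$ by an argument of Nazarov (2003). The event $\{X\leq x\}$ is a polyhedron in a standard Gaussian space, with unit normals. The density of $X$ at $x$ is the sum of the Gaussian areas of its facets. Consider a facet at signed distance $z$ from the origin. Its area equals the Gaussian measure of its outward normal prism, times $\phi(z)/\int_z^\infty\phi\leq1+z_+$. The prisms are disjoint, and $z\leq C_1\sqrt\ell+2$ when $|x|\leq1$. Hence $\P(|X|\leq\delta)\leq C\delta\sqrt\ell\to0$. None of these bounds depends on the pair or the boundary.

\subsection{Statement and Proof of Lemma \ref{lem:mix}}

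From now on, constants may depend on $\gamma,\nu_0,\nu_1$. Let $\Psi(z)=(2|z-1|^\gamma-|z|^\gamma)/\gamma$. Differentiation shows that $\Psi$ decreases up to $z_*>1$ and increases afterward, with $\Psi''(z_*)>0$ and $\Psi(z_*)<\Psi(1)<0$. Put
$$
x_*=\mu z_*,\qquad\tau=(\mu^{\gamma-2}\Psi''(z_*))^{-1/2},\qquad\omega=\tau x_*^{\gamma-1}\asymp\sqrt L,
$$
and let $u_*$ be the coordinate $u$ of $x_*$.

\begin{lemma}
\label{lem:mix}
Fix $\kappa\in(0,1/4)$. The following hold uniformly over the pairs \eqref{eq:mix} with $\theta^2\leq L$.
\begin{enumerate}
\item[(a)] $\sqrt{\omega/\Delta}\,s_+(u_*+\omega z)\to\sqrt{\phi(z)}$, locally uniformly and in $L_2$.
\item[(b)] On the window $I=[x_*-\tau L^\kappa,x_*+\tau L^\kappa]$, we have $\sup|r|\to0$ and $|u-\nu L|\leq CL^{1/2+\kappa}$. Moreover, $\int_{I^c}r^2dH\leq C\Delta\exp(-cL^{2\kappa})$.
\item[(c)] $w\asymp\sqrt L$.
\end{enumerate}
\end{lemma}

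\begin{proof}
We use \eqref{eq:contam} with $g(x)=p(x-\mu)/p(x)$, which is increasing and equals 1 at $\mu/2$. Since $g^2p\propto\exp\{-\mu^\gamma\Psi(x/\mu)\}$ and $\Psi(z)-\Psi(z_*)\geq c\min\{(z-z_*)^2,|z-z_*|\}$, Laplace's method gives, with $\chi=\int g^2p$,
\begin{equation}
\label{eq:laplace}
\chi\geq e^{cL},\qquad\frac{\tau\,(g^2p)(x_*+\tau z)}\chi\to\phi(z)\ \text{ locally uniformly},\qquad\int_{I^c}g^2p\leq C\chi e^{-cL^{2\kappa}} .
\end{equation}

Write $\bar P\leq\bar H$ for the survival functions. Fix $\nu_2\in(\nu_1,1)$, and define $x_1$ by $\bar P(x_1)=n^{-\nu_2}$. As $x_*^\gamma/\gamma=\nu L$, the window lies below $x_1$ for large $n$. Since $r$ is increasing and $r(x_1)>0$, we have $r(x_1)^2\leq\Delta/\bar P(x_1)\to0$. Since $g(x_1)\to\infty$, it follows that $\eta\to0$. Thus $r\to0$ and $dH/dP\to1$, uniformly on $(-\infty,x_1]$. Also
$$
\bar H(x)-\bar P(x)=\int_x^\infty r\,dH\leq\sqrt{\Delta\bar H(x)},
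$$
so $\bar H/\bar P\to1$ uniformly on the same set. As $dH/dP\geq1-\eta$ everywhere, \eqref{eq:contam} and \eqref{eq:laplace} give $\Delta\sim\eta^2\chi$, and the integral bound in (b).

By Mills' ratio, $\bar P(x)\sim p(x)/x^{\gamma-1}$ as $x\to\infty$. On the window, therefore,
$$
u=-\log(2\bar P(x))+o(1)=x^\gamma/\gamma+O(\ell),
$$
which completes (b). For $x=x_*+\tau z$ with $z$ bounded, we get $u=u_*+\omega(z+o(1))$ and
$$
s(x)^2\sim\eta^2(g^2p)(x)/x_*^{\gamma-1}\sim\Delta\phi(z)/\omega,
$$
with $s(x)>0$. This is the local convergence in (a). The functions there have norm at most 1 and the limit has norm 1, so they also converge in $L_2$.

For (c), it remains to show $s^2\leq C\Delta/\omega$ everywhere. For $x\leq\mu/2$, we have $s^2\leq C\eta^2\leq C\Delta/\chi$. For $\mu/2\leq x\leq x_1$, we have $s^2\leq C\eta^2(g^2p)(x_*)/x_*^{\gamma-1}\leq C\Delta/\omega$. For $x>x_1$, monotonicity gives $s(x)^2\leq\int_x^\infty r^2dH$, and (b) applies.
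\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\paragraph{Part (a).} The family \eqref{eq:mix} is elementary and has monotone likelihood ratios. By Corollary \ref{cor:param}, the power tends to one uniformly over the pairs with $\theta^2>L$. Suppose then that $\lambda\ell\leq\theta^2\leq L$. Choose $k\in\cK$ with $2k/\omega^2\to1$, and $u\in\cU_k$ with $|u-u_*|\leq\sqrt k/\ell$. By Lemma \ref{lem:kernel}(c) and Lemma \ref{lem:mix}(a), $\langle s_+,\psi_{k,u}\rangle\sim\sqrt\Delta$. Lemma \ref{lem:linear} now gives
$$
Z_{k,u}=(1+o(1))\theta+O_P\big(\sqrt{\log(2+\theta^2)}\big)=(1+o_P(1))\theta .
$$
Since $k\asymp L$, we have $2\log|\cU_k|=\ell+O(\log\ell)$. By Proposition \ref{prop:null}, the test rejects once $Z_{k,u}$ exceeds $(1+o(1))\sqrt\ell$. As $\lambda>1$, this happens with probability tending to one.

\paragraph{Part (b).} Choose $\kappa\in(0,1/4)$ with $(1+\kappa)^2\lambda<1-4\kappa$. Take $m=\lfloor L^{1/2-2\kappa}\rfloor$ equally spaced values of $\nu$ in $[\nu_0,\nu_1]$. For each, choose $\epsilon$ so that $\theta^2=\lambda\ell$, which is possible by continuity. Express each pair in its own coordinate $y$, and call the resulting function $r_i$. The law of the ranks is determined by $r_i$. By Lemma \ref{lem:mix}(b), the windows $I_1,\ldots,I_m$ are disjoint in this coordinate for large $n$, and $\int_{I_i^c}r_i^2dy\to0$.

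Consider two independent Poisson processes on $(0,N)$, with intensities $(1+\kappa)(1\mp r)/2$. With probability tending to one, each has at least $n$ points. Selecting $n$ points at random from each then reproduces the two samples. It is thus enough to show that, in the Poisson model, the uniform mixture over $r_1,\ldots,r_m$ is within $o(1)$ of the null $r=0$ in total variation.

Replacing $r_i$ by $r_i1_{I_i}$ changes the law by at most $C\int_{I_i^c}r_i^2dy\to0$ in squared Hellinger distance. After this replacement, the likelihood ratios $\mathcal L_1,\ldots,\mathcal L_m$ are independent under the null, with mean one. As $r_i\to0$ uniformly on $I_i$,
$$
\E\mathcal L_i^{1+\kappa}=\exp\bigg\{\frac{1+\kappa}2\int_{I_i}\big[(1+r_i)^{1+\kappa}+(1-r_i)^{1+\kappa}-2\big]dy\bigg\}\leq\exp\Big\{\frac{\kappa(1+\kappa)^2\lambda\ell}2(1+o(1))\Big\}.
$$
The inequality of von Bahr and Esseen (1965) states that $\E|\sum X_i|^a\leq2\sum\E|X_i|^a$ for independent centered $X_i$ and $1\leq a\leq2$. It gives
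$$
\E\Big|\frac1m\sum_i\mathcal L_i-1\Big|^{1+\kappa}\leq Cm^{-\kappa}\max_i\E\mathcal L_i^{1+\kappa}\leq\exp\Big\{\frac{\kappa\ell}2\big[(1+\kappa)^2\lambda-1+4\kappa+o(1)\big]\Big\}\to0 .
$$
The average power of any rank test of level $\alpha$ is therefore at most $\alpha+o(1)$.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. {\it Ann. Math. Statist.} 23.
\item Arias-Castro, E. and Ying, A. (2019). Detection of sparse mixtures: higher criticism and scan statistic. {\it Electron. J. Stat.} 13.
\item Behnen, K. and Neuhaus, G. (1983). Galton's test as a linear rank test with estimated scores and its local asymptotic efficiency. {\it Ann. Statist.} 11.
\item Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. {\it Z. Wahrsch. Verw. Gebiete} 47.
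\item Bhatt, A., Nazer, B., Ordentlich, O. and Polyanskiy, Y. (2021). Information-distilling quantizers. {\it IEEE Trans. Inform. Theory} 67.
\item Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. {\it IEEE Trans. Inform. Theory} 60.
\item Canner, P. L. (1975). A simulation study of one- and two-sample Kolmogorov-Smirnov statistics with a particular weight function. {\it J. Amer. Statist. Assoc.} 70.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\it Ann. Math. Statist.} 29.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. {\it Electron. J. Stat.} 12.
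\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} 32.
\item D\"umbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. {\it Ann. Statist.} 29.
\item Einmahl, U. and Mason, D. M. (1992). Approximations to permutation and exchangeable processes. {\it J. Theoret. Probab.} 5.
\item Finner, H. and Gontscharuk, V. (2018). Two-sample Kolmogorov-Smirnov-type tests revisited: old and new tests in terms of local levels. {\it Ann. Statist.} 46.
\item Green, A., Balakrishnan, S. and Tibshirani, R. J. (2024). Two-sample testing with a graph-based total variation integral probability metric. arXiv:2409.15628.
\item Huang, R. (2020). Detecting sparse heterogeneous mixtures in a two-sample problem. arXiv:2011.13496.
\item Ingster, Y. I. (2001). Adaptive detection of a signal of growing dimension, I. {\it Math. Methods Statist.} 10.
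\item Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. {\it Ann. Statist.} 7.
\item Ledwina, T. (2026). On weighted Kolmogorov-Smirnov-type tests for the two-sample problem. arXiv:2612.05321.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In {\it Geometric Aspects of Functional Analysis}. Springer.
\item Paik, S., Celentano, M., Green, A. and Tibshirani, R. J. (2023). Integral probability metrics meet neural networks: the Radon-Kolmogorov-Smirnov test. arXiv:2309.02422.
\item Pensia, A., Jog, V. and Loh, P.-L. (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. {\it IEEE Trans. Inform. Theory} 70.
\item Porter, T. and Stewart, M. (2020). Beyond HC: more sensitive tests for rare/weak alternatives. {\it Ann. Statist.} 48.
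\item Rohde, A. (2011). Optimal calibration for multiple testing against local inhomogeneity in higher dimension. {\it Probab. Theory Related Fields} 149.
\item Sadhanala, V., Wang, Y.-X., Ramdas, A. and Tibshirani, R. J. (2019). A higher-order Kolmogorov-Smirnov test. {\it AISTATS}. arXiv:1903.10083.
\item Stein, E. M. (1970). {\it Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item van den Dries, L. (1998). {\it Tame Topology and O-minimal Structures}. Cambridge University Press.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. {\it Ann. Math. Statist.} 36.
\item Wang, Y.-X., Smola, A. and Tibshirani, R. J. (2014). The falling factorial basis and its statistical applications. {\it ICML}.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\it J. Amer. Math. Soc.} 9.
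\end{list}

\end{document}
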